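# A Short Existence Proof for Variational Equilibria of a PDE-Constrained Gas Market Game

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit a generalized Nash equilibrium problem (GNEP) of Grimm, Hintermüller, Huber, Schewe, Schmidt, and Zöttl, in which Cournot firms facing an affine inverse demand share a pipe governed by a linear parabolic system. For finite convex costs and convex constraints, under Slater's condition and a coercivity condition, these authors proved that a variational equilibrium with identical pressures exists. We give a shorter, self-contained proof of their theorem in its full generality. The state is constructed from a sine series and a Neumann series. The equilibrium is a minimizer of the classic Cournot potential, and one separation of convex sets yields the common multiplier.

## 1 Introduction

Firms that ship gas through a common pipe interact in two ways: their sales determine the price, and their decisions must jointly keep the flow within its operating limits. Such a situation is a generalized Nash equilibrium problem (GNEP) with a shared constraint. Among its solutions, the *variational equilibria* (VEs), which go back to Rosen [15], are those at which all firms attach the same multiplier to that constraint.

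This work concerns the model of Grimm et al. [9], where the inverse demand is affine and the shared constraint involves a linear parabolic system of partial differential equations (PDEs). Their main result, Theorem 18.1, assumes convex data, a Slater point, and a coercive subdifferential of the total cost. It provides a VE at which all firms choose the same pressures. In their proof, the control-to-state operator is obtained from Gårding's inequality, abstract parabolic theory, a Ladyzhenskaya–Sobolevski inequality, a Galerkin approximation, and the Aubin–Lions lemma. The equilibrium is then obtained from the sum and surjectivity theorems for maximally monotone operators.

We prove the same theorem without these tools and without any lemma of [9]. For the PDE, squaring a scalar ordinary differential equation gives an energy identity for the heat equation, and a Neumann series absorbs the lower-order terms. For the game, we use that it has a convex potential even if the firms differ in their flow costs and flow constraints. The existence proof thus reduces to minimizing one function and separating two convex sets.

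The argument draws on several parts of the literature. The potential for Cournot competition with affine demand is found in Slade [17] and in Monderer and Shapley [14]. Potential games with shared constraints are studied in [8], and the link between their VEs and stationary points of the potential is noted in [12]. For identical firms, [9, Proposition 18.3] already minimizes what is the restriction of this potential to symmetric profiles. We also take from [9] the linear extension of the boundary data, the sine basis, and the averaging of pressures. The weighted norm in Sect. 3 is Bielecki's [2], and the separation argument is the standard one for convex programs [13, Chap. 8]. The connection between coercivity of a subdifferential and growth of the function is classic [4, Chap. II]; we prove the version on a subset that is needed here. Our contribution is to combine these ideas into a direct proof.

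Other existence results for GNEPs in function spaces include [10, 11] and, for a coupled hydrogen and electricity market, [6]. The recent results [3, Theorem 3.5] and [18, Theorem 2.2] rest on graph-convex constraint maps and on Ky Fan's theorem, respectively. They need no potential, but they assume bounded feasible sets, which the theorem considered here does not. We know of no earlier proof of that theorem other than the original one.

Section 2 states the model, and Sect. 3 constructs the control-to-state operator. The main theorem is proved in Sect. 4, and Sect. 5 concludes. Appendix A states the textbook facts from convex analysis that we use.

**Notations** The dual of a Banach space $E$ is $E^*$, with pairing $\langle\cdot,\cdot\rangle$. We write $\partial g$ for the convex subdifferential of $g$. For a convex set $K\subset E$ and $y\in K$, the normal cone is $N_K(y):=\{\mu\in E^*\mid \langle\mu,y'-y\rangle\le0\ \text{for all } y'\in K\}$. Subscripts $t$ and $x$ denote partial derivatives. On a bounded interval, $H^1$ embeds continuously into the continuous functions, which we use without further mention. The constant $C$ may change from line to line.

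## 2 The GNEP Model for a Shared Pipe

Let $\Omega:=(0,L)$ be the pipe and $T>0$ the time horizon. The state $y=(p,q)$ consists of pressure and mass flow and satisfies

$$
\begin{aligned}
p_t-\varepsilon p_{xx}+\frac{c_s^2}{A}q_x&=0,\\
q_t-\varepsilon q_{xx}+Ap_x&=-\sigma A\frac{\check q}{\check p}\Big(q-\frac{\check q}{2\check p}p\Big)-\frac{A\mathrm g\sin\varphi}{c_s^2}p .
\end{aligned}
$$

Here $\varepsilon,c_s,A>0$ and $\sigma,\mathrm g,\varphi$ are constants. The reference state $(\check p,\check q)$ is continuous on $[0,L]\times[0,T]$, with $\check p$ bounded away from zero. We only use that the system has the form

$$
y_t-\varepsilon y_{xx}=By:=B_1y_x+B_0y\quad\text{in }\Omega\times(0,T) \tag{1}
$$

with bounded matrix-valued coefficients $B_0$ and $B_1$.

There are $M$ firms. With $P:=Q:=H^1(0,T)^2$, firm $i$ chooses $u_i=(p_i,q_i)\in U:=P\times Q$, where $p_i=(p_i^{\rm in},p_i^{\rm out})$ and $q_i=(q_i^{\rm in},q_i^{\rm out})$. A profile is written $u=(u_i,u_{-i})\in U^M$, and $q^{\rm out}:=\sum_kq_k^{\rm out}$ denotes the total sales. The initial and boundary conditions are

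$$
\begin{aligned}
y(\cdot,0)&=y_0=(p_0,q_0),\\
y(0,\cdot)&=u_\Gamma^0:=\Big(\frac1M\sum_ip_i^{\rm in},\ \sum_iq_i^{\rm in}\Big),\\
y(L,\cdot)&=u_\Gamma^L:=\Big(\frac1M\sum_ip_i^{\rm out},\ \sum_iq_i^{\rm out}\Big).
\end{aligned}\tag{2}
$$

The solution of (1)–(2), constructed in Sect. 3, is denoted by $S(u)$. It has to lie in a set $K\subset X:=C([0,T];C([0,L])^2)$, given for instance by pointwise bounds. Firm $i$ solves

$$
\begin{aligned}
\min_{u_i\in U}\quad& f_i(u_i,u_{-i}):=\int_0^T\big(\alpha q^{\rm out}-\beta\big)q_i^{\rm out}\,dt+g_i(u_i)\\
\text{s.t.}\quad& u_i\in U_i^{\rm ad}:=P^{\rm ad}\times Q_i^{\rm ad},\qquad S(u_i,u_{-i})\in K .
\end{aligned}\tag{3}
$$

We denote the integral in (3) by $r_i(u)$ and set $\mathcal U^{\rm ad}:=\prod_iU_i^{\rm ad}$. The following hypotheses hold throughout.

**Assumption.**

(i) *We have $y_0\in H^1(\Omega)^2$, $\beta\in L^1(0,T)$, and $0\le\alpha\in L^\infty(0,T)$.*

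(ii) *The costs are $g_i(u_i)=g^p(p_i)+g_i^q(q_i)$, where $g^p$ and $g_i^q$ are proper, convex, and lower semicontinuous. The subdifferentials $\partial g^p$ and $\partial g_i$ have full domain.*

(iii) *The sets $K\subset X$, $P^{\rm ad}\subset P$, and $Q_i^{\rm ad}\subset Q$ are closed and convex.*

(iv) *Every $p_i\in P^{\rm ad}$ satisfies $p_i(0)=(p_0(0),p_0(L))$, and every $q_i\in Q_i^{\rm ad}$ satisfies $Mq_i(0)=(q_0(0),q_0(L))$.*

Items (ii)–(iv) are those of [9, Theorem 18.1]. In (i), we have dropped the positive lower bound on $\alpha$ and the pointwise bounds on $y_0$. Integrability of $\beta$ is implicit in [9], as otherwise $f_i$ is not finite for constant nonzero sales. By (ii), the functions $g^p$ and $g_i^q$ are real-valued, and hence continuous by Lemma 2(i) in Appendix A.

## 3 Well-Posedness of the State System

Let $\mathcal H:=L^2(\Omega)^2$, and let $\mathcal V:=H_0^1(\Omega)^2$ carry the norm $\|v\|_{\mathcal V}:=\|v_x\|_{\mathcal H}$. By Poincaré's inequality, this norm is equivalent to the $H^1$-norm. We seek solutions in $W$ and find them in $Y$, where

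$$
W:=L^2(0,T;H^2(\Omega)^2)\cap H^1(0,T;\mathcal H),\qquad Y:=W\cap C([0,T];H^1(\Omega)^2).
$$

With the sum of its three norms, $Y$ is a Banach space that embeds continuously into $X$. We begin with the heat equation.

**Lemma 1 (Energy identity)** *For $v_0\in\mathcal V$ and $\psi\in L^2(0,T;\mathcal H)$, the problem*

$$
v_t-\varepsilon v_{xx}=\psi,\qquad v(0,\cdot)=v(L,\cdot)=0,\qquad v(\cdot,0)=v_0
$$

*has a unique solution $v=:R(v_0,\psi)$ in $W$. The operator $R\colon\mathcal V\times L^2(0,T;\mathcal H)\to Y$ is linear and bounded, and for all $t\in[0,T]$,*

$$
\varepsilon\|v(t)\|_{\mathcal V}^2+\int_0^t\big(\|v_t\|_{\mathcal H}^2+\varepsilon^2\|v_{xx}\|_{\mathcal H}^2\big)\,ds=\varepsilon\|v_0\|_{\mathcal V}^2+\int_0^t\|\psi\|_{\mathcal H}^2\,ds. \tag{4}
$$

*Proof.* The functions $e_k(x):=\sqrt{2/L}\,\sin(k\pi x/L)$, $k\ge1$, form an orthonormal basis of $L^2(\Omega)$ and an orthogonal basis of $H^1_0(\Omega)$. They satisfy $-e_k''=\nu_ke_k$ with $\nu_k:=(k\pi/L)^2$. Testing with $e_k$ shows that the sine coefficients of any solution in $W$ obey

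$$
v_k'+\varepsilon\nu_kv_k=\psi_k,\qquad v_k(0)=(v_0)_k .
$$

This proves uniqueness. For existence, define $v_k$ by these equations. Squaring them gives

$$
\varepsilon\nu_k\big(|v_k|^2\big)'+|v_k'|^2+\varepsilon^2\nu_k^2|v_k|^2=|\psi_k|^2 .
$$

After integrating in time and summing, we obtain (4) for every finite sum of terms $v_ke_k$, with the corresponding parts of $v_0$ and $\psi$ as data. In particular, the $Y$-norm of such a sum is at most a fixed multiple of the norm of its data. The sine series of $v_0$ and $\psi$ converge in $\mathcal V$ and $L^2(0,T;\mathcal H)$, respectively. Hence the partial sums of $\sum_kv_ke_k$ form a Cauchy sequence in $Y$. Their limit solves the problem and inherits both (4) and the bound. $\square$

The profiles that are compatible with $y_0$ form the closed affine subspace

$$
\mathcal U_{y_0}:=\{u\in U^M\mid u_\Gamma^0(0)=y_0(0),\ u_\Gamma^L(0)=y_0(L)\}.
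$$

It contains $\mathcal U^{\rm ad}$ by Assumption (iv).

**Proposition 1** *For every $u\in\mathcal U_{y_0}$, System (1)–(2) has a unique solution $S(u)$ in $W$. The map $S$ is affine and continuous from $\mathcal U_{y_0}$ to $Y$, and hence to $X$.*

*Proof.* Let $u_\Omega(x,t):=(1-x/L)\,u_\Gamma^0(t)+(x/L)\,u_\Gamma^L(t)$. The map $u\mapsto u_\Omega\in Y$ is linear and bounded. Moreover, $(u_\Omega)_{xx}=0$ and $v_0:=y_0-u_\Omega(\cdot,0)\in\mathcal V$. By Lemma 1, the formula

$$
y=u_\Omega+R(v_0,\psi)
$$

is a bijection between the functions $\psi\in L^2(0,T;\mathcal H)$ and the functions $y\in W$ that satisfy (2). With $\mathcal T\psi:=BR(0,\psi)$, such a $y$ solves (1) if and only if

$$
\psi-\mathcal T\psi=B\big(u_\Omega+R(v_0,0)\big)-(u_\Omega)_t . \tag{5}
$$

Choose $b>0$ such that $\|Bv\|_{\mathcal H}\le b\|v\|_{\mathcal V}$ for all $v\in\mathcal V$ and all times. Then (4) gives

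$$
\|(\mathcal T\psi)(t)\|_{\mathcal H}^2\le \frac{b^2}{\varepsilon}\int_0^t\|\psi(s)\|_{\mathcal H}^2\,ds .
$$

With $\kappa:=4b^2/\varepsilon$, Fubini's theorem yields

$$
\int_0^Te^{-\kappa t}\|(\mathcal T\psi)(t)\|_{\mathcal H}^2\,dt\le\frac14\int_0^Te^{-\kappa s}\|\psi(s)\|_{\mathcal H}^2\,ds .
$$

Thus $\|\mathcal T\|\le1/2$ for an equivalent norm on $L^2(0,T;\mathcal H)$, and $I-\mathcal T$ has the bounded inverse $\sum_{n\ge0}\mathcal T^n$. Hence (5) has exactly one solution. Its right-hand side is affine and continuous in $u$, and therefore so are $\psi$ and $y\in Y$. $\square$

The states considered in [9] belong to $W$, so by uniqueness $S$ is the operator used there.

## 4 Analysis of the GNEP via a Potential

A profile $u^*\in\mathcal U^{\rm ad}$ with $S(u^*)\in K$ is a *variational equilibrium* if there is a single multiplier $\mu\in N_K(S(u^*))$ such that, for every $i$,

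$$
u_i^*\ \text{ minimizes }\ f_i(\cdot,u_{-i}^*)+\langle\mu,S(\cdot,u_{-i}^*)\rangle\ \text{ over }U_i^{\rm ad}. \tag{6}
$$

A VE solves the GNEP. Indeed, if $u_i$ is feasible in (3) for $u_{-i}=u^*_{-i}$, then

$$
f_i(u^*)\le f_i(u_i,u^*_{-i})+\langle\mu,S(u_i,u^*_{-i})-S(u^*)\rangle\le f_i(u_i,u^*_{-i}).
$$

To compare (6) with the formulation in [9], let $\widehat U:=\{h\in U\mid h(0)=0\}$, so that $U_i^{\rm ad}\subset u_i^*+\widehat U$. Let $\widehat S_i\colon\widehat U\to X$ be the linear part of $S(\cdot,u^*_{-i})$. The functions $r_i(\cdot,u^*_{-i})$ and $g_i$ are convex and continuous. By the sum rule in Lemma 2(ii), applied to increments in $\widehat U$, condition (6) is therefore equivalent to

$$
0\in\nabla_{u_i}r_i(u^*)+\partial g_i(u_i^*)+N_{U_i^{\rm ad}}(u_i^*)+\widehat S_i^*\mu\quad\text{in }\widehat U^* .
$$

Together with $\mu\in N_K(S(u^*))$, this is System (18.31) of [9].

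We identify profiles with identical pressures with the points $z=(p,q_1,\dots,q_M)$ of the Hilbert space $Z:=P\times Q^M$, and we set

$$
Z^{\rm ad}:=P^{\rm ad}\times\prod_{i=1}^MQ_i^{\rm ad},\qquad G(z):=Mg^p(p)+\sum_{i=1}^Mg_i^q(q_i).
$$

Coercivity has its usual meaning for set-valued operators; see [1]. That is, $\partial G$ restricted to $Z^{\rm ad}$ is *coercive* if, for some $z^\circ\in Z$,

$$
\frac{\langle\xi_n,z_n-z^\circ\rangle}{\|z_n\|}\to+\infty\quad\text{whenever } z_n\in Z^{\rm ad},\ \xi_n\in\partial G(z_n),\ \|z_n\|\to\infty. \tag{7}
$$

The point $z^\circ$ need not be admissible. Condition (7) holds if $Z^{\rm ad}$ is bounded. It also holds if $\partial G+N_{Z^{\rm ad}}$ is coercive, since normal cones contain zero.

We can now state and prove the main result of [9].

**Theorem 1 ([9, Theorem 18.1])** *Consider the GNEP (3) under the Assumption of Sect. 2. Suppose that some $\bar u\in\mathcal U^{\rm ad}$ satisfies Slater's condition*

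$$
S(\bar u)\in\operatorname{int}K, \tag{8}
$$

*and that $\partial G$ restricted to $Z^{\rm ad}$ is coercive. Then the GNEP has a variational equilibrium with $p_1=\dots=p_M$.*

*Proof.* Consider the convex and continuous function

$$
\Phi(u):=\int_0^T\Big[\frac\alpha2\Big((q^{\rm out})^2+\sum_{k=1}^M(q_k^{\rm out})^2\Big)-\beta q^{\rm out}\Big]dt+\sum_{k=1}^Mg_k(u_k).
$$

The quadratic part of the integrand equals $\alpha\sum_{j\le k}q_j^{\rm out}q_k^{\rm out}$, and its terms containing the index $i$ add up to $\alpha q^{\rm out}q_i^{\rm out}$. Therefore,

$$
\Phi-f_i\ \text{ does not depend on }u_i. \tag{9}
$$

The set $F:=\{u\in\mathcal U^{\rm ad}\mid S(u)\in K\}$ contains $\bar u$, and it is closed and convex by Proposition 1. The proof has three steps: we minimize $\Phi$ over $F$, construct a multiplier, and verify (6).

*Step 1.* Replace all pressures of a profile $u\in F$ by their mean. The boundary values (2), and hence the state, do not change. Since $P^{\rm ad}$ and $g^p$ are convex, the new profile lies in $F$ and $\Phi$ does not increase. Thus $\Phi$ has a minimizing sequence in $F$ with identical pressures, which we write as $z_1,z_2,\ldots\in Z^{\rm ad}$. The values $\Phi(z_n)$ are bounded above, the quadratic part of $\Phi$ is nonnegative, and the term with $\beta$ is a bounded linear functional. Hence

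$$
G(z_n)\le C(1+\|z_n\|). \tag{10}
$$

Let $m_n:=(z_n+z_1)/2\in Z^{\rm ad}$, and choose $\xi_n\in\partial G(m_n)$ by Lemma 2(i). With the fixed vector $z':=2z_1-z^\circ$, we have

$$
m_n-z^\circ=2(z_n-m_n)+(z'-m_n).
$$

The subgradient inequality at $m_n$ therefore gives

$$
\langle\xi_n,m_n-z^\circ\rangle\le2G(z_n)+G(z')-3G(m_n)\le C(1+\|m_n\|).
$$

The last estimate uses (10) with $z_n=2m_n-z_1$, the finiteness of $G(z')$, and the lower bound $G(m_n)\ge G(m_1)+\langle\xi_1,m_n-m_1\rangle$. By (7), no subsequence of $\|m_n\|$ tends to infinity. Hence $(z_n)$ is bounded. By Lemma 2(iii), a subsequence converges weakly in $Z$, and its limit is a minimizer $u^*$ of $\Phi$ over $F$ with identical pressures.

*Step 2.* By the minimality of $u^*$, the two nonempty convex subsets

$$
\operatorname{int}K\times(-\infty,\Phi(u^*))\qquad\text{and}\qquad\{(S(u),s)\mid u\in\mathcal U^{\rm ad},\ s\ge\Phi(u)\}
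$$

of $X\times\mathbb R$ are disjoint. The first one is open, so Lemma 3 provides $(\mu,\lambda)\in X^*\times\mathbb R$ such that

$$
\langle\mu,y\rangle+\lambda s<\langle\mu,S(u)\rangle+\lambda\Phi(u)\quad\text{for all }y\in\operatorname{int}K,\ s<\Phi(u^*),\ u\in\mathcal U^{\rm ad}.
$$

By (8), we may take $u=\bar u$ and $y=S(\bar u)$. Since $s<\Phi(u^*)\le\Phi(\bar u)$, this shows $\lambda>0$, and we rescale to $\lambda=1$. The closed convex set $K$ is the closure of its nonempty interior. Passing to the limit in $y$ and $s$, we obtain

$$
\Phi(u^*)+\langle\mu,y\rangle\le\Phi(u)+\langle\mu,S(u)\rangle\quad\text{for all }y\in K,\ u\in\mathcal U^{\rm ad}. \tag{11}
$$

*Step 3.* Taking $u=u^*$ in (11) gives $\mu\in N_K(S(u^*))$. Now take $y=S(u^*)$ and $u=(u_i,u^*_{-i})$ with $u_i\in U_i^{\rm ad}$. By (9), we may then replace $\Phi$ by $f_i$ on both sides of (11), which gives (6). $\square$

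**Remark 1** The proof uses the PDE only through the fact that $S$ is affine and continuous. In particular, $X$ may be replaced by any Banach space into which $Y$ embeds continuously, with $K$ and its interior taken in that space.

The next statement is not needed for Theorem 1. It shows that the reduction to one optimization problem, given in [9, Proposition 18.3] for identical firms, extends to different $g_i^q$ and $Q_i^{\rm ad}$ and captures every VE.

**Proposition 2** *Under the Assumption of Sect. 2 and Slater's condition (8), the variational equilibria are exactly the minimizers of $\Phi$ over $F$.*

*Proof.* Steps 2 and 3 apply to any minimizer. Conversely, let $u^*$ be a VE and let $u\in F$. As $S$ is affine, summing (6) over $i$ yields

$$
\sum_i\big[f_i(u_i,u^*_{-i})-f_i(u^*)\big]\ge-\langle\mu,S(u)-S(u^*)\rangle\ge0 .
$$

Let $d_k$ be the $q_k^{\rm out}$-component of $u-u^*$, and set $\rho:=\sum_{j<k}\int_0^T\alpha d_jd_k\,dt$. Expanding the quadratic part of $\Phi$ shows that the left-hand side equals $\Phi(u)-\Phi(u^*)-\rho$. We apply this with $u^*+s(u-u^*)\in F$ in place of $u$, where $0<s\le1$. By convexity,

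$$
s\big(\Phi(u)-\Phi(u^*)\big)\ge\Phi\big(u^*+s(u-u^*)\big)-\Phi(u^*)\ge s^2\rho .
$$

Dividing by $s$ and letting $s\to0$ gives $\Phi(u)\ge\Phi(u^*)$. $\square$

## 5 Conclusion

We derived the existence theorem of [9], including the required well-posedness of the state system, from an energy identity, a Neumann series, a convex minimization, and a separation of convex sets. The argument relies on two features of the model. The affine inverse demand provides the potential, and the linear state system makes the joint feasible set convex. Nonlinear demand and semilinear gas dynamics are covered neither by the original theorem nor by this proof.

## A Results from Convex Analysis

Besides elementary properties of Sobolev spaces and sine series on an interval, we use the following textbook results.

**Lemma 2 (Convex functions; [7, Chap. I] and [5, Chap. 3])** *Let $E$ be a real Banach space.*

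(i) *A lower semicontinuous convex function $g\colon E\to\mathbb R$ is continuous and has a subgradient at every point.*

(ii) *If $g$ is as in (i) and $h\colon E\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous, then $\partial(g+h)=\partial g+\partial h$.*

(iii) *Closed convex subsets of $E$ are weakly closed, and lower semicontinuous convex functions are weakly lower semicontinuous. If $E$ is a Hilbert space, every bounded sequence has a weakly convergent subsequence.*

**Lemma 3 (Hahn–Banach separation; [16, Theorem 3.4(a)])** *Let $D_1$ and $D_2$ be disjoint nonempty convex subsets of a real Banach space $E$, with $D_1$ open. Then there is $\Lambda\in E^*$ such that $\langle\Lambda,a_1\rangle<\langle\Lambda,a_2\rangle$ for all $a_1\in D_1$ and $a_2\in D_2$.*

## References

1. V. Barbu and T. Precupanu. *Convexity and Optimization in Banach Spaces*. Springer, 4th edition, 2012.
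2. A. Bielecki. Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bulletin de l'Académie Polonaise des Sciences, Classe III*, 4:261–264, 1956.
3. M. Bongarti and M. Hintermüller. State constrained convex Nash equilibrium problems coupled with linear hyperbolic PDEs. arXiv:2607.13299, 2026.
4. H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
5. H. Brezis. *Functional Analysis, Sobolev Spaces and Partial Differential Equations*. Springer, 2010.
6. P. Dvurechensky, C. Geiersbach, M. Hintermüller, A. Kannan, S. Kater, and G. Zöttl. A Cournot-Nash model for a coupled hydrogen and electricity market. arXiv:2410.20534, 2024.
7. I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. SIAM, 1999.
8. F. Facchinei, V. Piccialli, and M. Sciandrone. Decomposition algorithms for generalized potential games. *Computational Optimization and Applications*, 50(2):237–262, 2011.
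9. V. Grimm, M. Hintermüller, O. Huber, L. Schewe, M. Schmidt, and G. Zöttl. A PDE-constrained generalized Nash equilibrium approach for modeling gas transport with strategic suppliers. Book chapter (Chapter 18).
10. M. Hintermüller, T. Surowiec, and A. Kämmler. Generalized Nash equilibrium problems in Banach spaces: Theory, Nikaido–Isoda-based path-following methods, and applications. *SIAM Journal on Optimization*, 25(3):1826–1856, 2015.
11. C. Kanzow, V. Karl, D. Steck, and D. Wachsmuth. The multiplier-penalty method for generalized Nash equilibrium problems in Banach spaces. *SIAM Journal on Optimization*, 29(1):767–793, 2019.
12. A. A. Kulkarni and U. V. Shanbhag. A shared-constraint approach to multi-leader multi-follower games. arXiv:1206.2968, 2012.
13. D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.
14. D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14(1):124–143, 1996.
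15. J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 33(3):520–534, 1965.
16. W. Rudin. *Functional Analysis*. McGraw-Hill, 2nd edition, 1991.
17. M. E. Slade. What does an oligopoly maximize? *The Journal of Industrial Economics*, 42(1):45–61, 1994.
18. D. Sun, H. Wang, and W. Zhao. A symmetric Gauss-Seidel based alternating proximal ALM for generalized Nash equilibrium problems in Banach spaces. arXiv:2606.13198, 2026.
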